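# Optimal and adaptive posterior rates in the supremum $L_1$ norm for conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a posterior distribution can concentrate around a conditional density when the error is the $L_1$ distance at the worst predictor value. For the piecewise constant model of De Blasi and Walker (2016), we prove a convergence theorem that doubles the exponent of their rate for Dirichlet mixtures. We then construct a prior that attains the minimax rate over Hölder classes of conditional log-densities, with no logarithmic factor. The prior adapts to the smoothness in the predictor and in the response, up to any prescribed order. It also adapts to the covariate distribution, whose density may vanish or fail to exist. In the construction, each resolution level of the log-density is either inherited or redrawn as one moves down a dyadic tree of predictor cells.

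*Key words and phrases:* Adaptation, Conditional density estimation, Minimax rate, Posterior asymptotics, Tree prior.

## 1 Introduction

Let $(Y,X)_{1:n}$ be an iid sample in which $X$ has distribution $Q$ on $\mathbb X=[0,1]^d$ and, given $X=x$, the response has density $f_0(y|x)$ on $\mathbb Y\subseteq\mathbb R^p$. A posterior distribution can be trusted at every predictor value if it concentrates in the loss

$$\|f-f_0\|_{1,\infty}=\sup_{x\in\mathbb X}\int_{\mathbb Y}|f(y|x)-f_0(y|x)|\,\mathrm dy .$$

De Blasi and Walker (2016) obtained rates in this loss for $d=p=1$ and the model

$$f(y|x)=\sum_{j=1}^N f_j(y)\mathbb 1_{C_j}(x),\qquad f_j\overset{\rm iid}\sim\tilde\Pi, \tag{1}$$

where $C_1,\dots,C_N$ partition $\mathbb X$. Their Theorem 2.1 requires the rate $\epsilon_n$ to satisfy $N\tilde\epsilon_{n/N}^2=o(\epsilon_n^2)$ and $N\epsilon_n^2\to\infty$, where $\tilde\epsilon_m$ is the prior rate of $\tilde\Pi$. Suppose $\tilde\Pi$ is a Dirichlet mixture of normals, and $f_0$ is Lipschitz in $x$ and $\beta$-smooth in $y$. Their rate is then $n^{-\beta/(4+6\beta)}$ up to logarithms, which is never better than $n^{-1/6}$. They point out that $N$ must depend on $\beta$, that the minimax rate was not known, and that a vanishing covariate density remained to be treated.

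We give two results. Theorem 2.1 concerns model (1). It shows that the rate is at most the bias within a bin plus the rate for estimating one density from the observations in that bin. In the example above this gives $n^{-\beta/(2+3\beta)}$ up to logarithms, the square of the earlier rate.

Theorem 2.2 is our main result. It provides one prior whose posterior contracts at the minimax rate whenever $\log f_0$ is $\alpha$-Hölder in $x$ and $\beta$-Hölder in $y\in[0,1]^p$, and $Q$ is a doubling measure. If the covariate density is bounded above and below, the rate is

$$n^{-1/(2+d/\alpha+p/\beta)}. \tag{2}$$

The prior needs an upper bound on $\alpha$ and $\beta$, which may be arbitrarily large, and no other information about $f_0$ or $Q$. Neither the supremum over $x$ nor adaptation costs a logarithmic factor.

Most Bayesian rates for conditional densities concern losses averaged over the covariate; see Shen and Ghosal (2016), Norets and Pati (2017) and Li et al. (2023). Norets and Petterson (2026) obtain the exact adaptive rate in the averaged Hellinger distance over Sobolev-type classes. They deduce a uniform rate by interpolation, which is slower by a power of $n$ and needs a minimal smoothness. Adaptive posterior rates in the supremum norm of a regression function or a single density are due to Hoffmann et al. (2015), Castillo and Ročková (2021) and Naulet (2022), among others.

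On the frequentist side, the exponent in (2) appears in Li et al. (2022) for the averaged $L_1$ loss. It also appears in Bertin et al. (2016), who construct adaptive estimators for the $L_2(\mathrm dy)$ loss at a fixed $x$. Their high probability bounds already indicate that uniformity in $x$ should be free when the covariate density is bounded above and below. To our knowledge, no posterior distribution was known to attain (2) in the supremum $L_1$ norm, even for known smoothness.

Section 2 states the results and Section 3 proves them. Section 4 discusses the dependence structure, the covariate distribution and the scope of the results. The Appendix contains three technical lemmas and the remaining proofs.

**Notation and conventions.** The law of the data is $P_0$, with expectation $E_0$. The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|_2$. The letters $c,C$ denote positive constants that may change from line to line. The dyadic cubes of level $j$ have side $2^{-j}$ and partition the unit cube. The children of a cube are the cubes of the next level that it contains. We write $n_D=\#\{i:X_i\in D\}$, and $x_D$ for the image of $x$ under the translation and dilation taking $D$ to the unit cube. A function is in $\mathcal C^\alpha(L)$ if its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of the last order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

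## 2 Main results

### 2.1 Posterior convergence theorem for fixed partitions

Let $\Pi_n$ be the prior (1) for any measurable partition, and let $m$ be an integer with $1\le m\le\frac n2\min_jQ(C_j)$. Put

$$f_{0,j}(y)=\frac1{Q(C_j)}\int_{C_j}f_0(y|x)\,Q(\mathrm dx),\qquad h_n=\max_j\sup_{x\in C_j}\|f_0(\cdot|x)-f_{0,j}\|_1 .$$

For $m\le s\le n$, let $0<\tilde\epsilon_s\le\bar\epsilon_s\le1$, with $\bar\epsilon_s$ nonincreasing and $s\tilde\epsilon_s^2$ nondecreasing. We assume that for each such $s$ there is a set of densities $\tilde{\mathcal F}_s$, covered by closed Hellinger balls $(A_{si})_{i\geq 1}$ of radius $\bar\epsilon_s$, such that

$$\tilde\Pi(\tilde{\mathcal F}_s^c)\le C\mathrm e^{-4s\tilde\epsilon_s^2},\qquad \sum_i\tilde\Pi(A_{si})^{1/2}\le \mathrm e^{s\bar\epsilon_s^2},\qquad \min_j\tilde\Pi(B_j(\tilde\epsilon_s))\ge \mathrm e^{-s\tilde\epsilon_s^2}. \tag{3}$$

The neighborhoods $B_j$ may be of either of two types.

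(i) $B_j(\epsilon)=\{g:\int f_{0,j}[\log(f_{0,j}/g)]^k\le\epsilon^2,\ k=1,2\}$, and $N=o(m\tilde\epsilon_m^2)$.

(ii) $B_j(\epsilon)=\{g:\int_{\mathbb Y_n}f_{0,j}(f_{0,j}/g)^t\le \mathrm e^{t\epsilon^2}\}$, and $\log (2N)=o(tm\tilde\epsilon_m^2)$. Here $t=t_n\in(0,1]$, and the sets $\mathbb Y_n$ satisfy $nP_0(Y\notin\mathbb Y_n)\to0$.

**Theorem 2.1.** *Under (3) and either (i) or (ii),*

$$E_0\,\Pi_n\big(\|f-f_0\|_{1,\infty}>h_n+10\,\bar\epsilon_m\,\big|\,(Y,X)_{1:n}\big)\to0 .$$

Case (i) uses the neighborhoods of De Blasi and Walker (2016). Case (ii) allows many more bins, and for Dirichlet mixtures it follows from a Hellinger prior mass bound.

Specifically, let $d=1$ and $\mathbb Y=\mathbb R$, and let the $C_j$ be equal intervals. Let $\tilde\Pi$ be the law of $\int\phi_\sigma(\cdot-\mu)F(\mathrm d\mu)$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $F$ is a Dirichlet process. Independently of $F$, either $\sigma^{-1}$ or $\sigma^{-2}$ is gamma distributed. The base measure is assumed to have a density between $c\mathrm e^{-C|\mu|^C}$ and $C\mathrm e^{-c|\mu|^c}$, as a normal base measure does.

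**Corollary 2.1.** *Suppose that $Q$ has a density bounded below, that $f_0(y|x)\le C\mathrm e^{-c|y|^c}$, and that $\|f_0(\cdot|x)-f_0(\cdot|x')\|_1\le C|x-x'|^\alpha$ for some $\alpha\in(0,1]$. Let $\zeta_s=s^{-\gamma}(\log s)^{t_0}$ with $\gamma\in(0,1/2]$ and $t_0\ge1$. Suppose that for all large $s$, uniformly in $j$ and $n$,*

$$\tilde\Pi\{g:H(g,f_{0,j})\le\zeta_s\}\ge \mathrm e^{-s\zeta_s^2}. \tag{4}$$

*For $N=\lceil n^{\gamma/(\alpha+\gamma)}\rceil$, the posterior contracts in $\|\cdot\|_{1,\infty}$ at the rate $n^{-\alpha\gamma/(\alpha+\gamma)}(\log n)^C$.*

Condition (5) of De Blasi and Walker (2016) gives $\alpha=1$ by Pinsker's inequality. Their condition (8), which they use with $\gamma=\beta/(2+2\beta)$, implies (4). The corollary therefore replaces $n^{-\beta/(4+6\beta)}$ by $n^{-\beta/(2+3\beta)}$. If $\sigma^{-1}$ is gamma distributed, the prior rate in Theorem 4 of Shen et al. (2013) has $\gamma=\beta/(1+2\beta)$, and the resulting exponent is that of (2) with $\alpha=d=p=1$. The nearly parametric case $\gamma=1/2$ gives $n^{-1/3}$.

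### 2.2 Prior specification

We now take $\mathbb Y=[0,1]^p$ and construct the adaptive prior. Fix an integer $r\ge1$ and let $J=\binom{r+d}{d}$. For large $n$, set

$$l_0=\lceil\sqrt{\log n}\,\rceil,\qquad l_1=\lceil p^{-1}\log_2n\rceil,\qquad \tau=\mathrm e^{-(\log n)^{1/3}},\qquad B_n=\log\log\log n .$$

*Bands.* Let $U_{l_0}$ be the space of functions on $\mathbb Y$ that are constant on the dyadic cubes of level $l_0$. For $l>l_0$, let $U_l$ consist of the functions that are polynomials of degree at most $r$ on each cube of level $l$. The bands are the mutually orthogonal subspaces of $L_2(\mathbb Y)$

$$W_{l_0}=U_{l_0},\qquad W_l=U_l\ominus U_{l-1},\quad l_0<l\le l_1 .$$

Their dimensions satisfy $K_l\asymp2^{lp}$ and $K_l\ge 2^{l_0}$.

For $l>l_0$, the space $W_l$ is a direct sum of rescaled copies of a fixed space, one for each cube of level $l-1$. There is one such fixed space for $l=l_0+1$ and another for all larger $l$. Rescaling an orthogonal basis of it gives an orthogonal basis $(\psi_{lh})_{h\le K_l}$ of $W_l$ with

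$$\|\psi_{lh}\|_2^2=1/K_l,\qquad \|\psi_{lh}\|_1\le C/K_l,\qquad \sum_h|\psi_{lh}|\le C.$$

For $l=l_0$, the indicators of the cubes have the same properties. Put

$$(k_l,\tau_l)=(JK_l,\ \tau)\quad\text{for } l>l_0,\qquad (k_{l_0},\tau_{l_0})=(JK_{l_0}\log n,\ B_n/J).$$

*Marks and atoms.* Let $\mathcal D$ be the set of dyadic cubes of $\mathbb X$ of level at most $(\log n)^2$. Independently over bands $l$ and cubes $D\in\mathcal D$, mark $D$ in band $l$ with probability $\mathrm e^{-250k_l}$. A marked cube receives an independent atom

$$a(x,y)=\sum_{|\nu|\le r}\sum_{h\le K_l}a_{\nu h}\,x_D^{\nu}\,\psi_{lh}(y).$$

Its $JK_l$ coefficients have the density

$$\pi_l(a)\propto\big(n^{-1}+|a|\big)^{-JK_l}\,\mathbb 1\{\max_{\nu,h}|a_{\nu h}|\le\tau_l\},\qquad |a|^2=K_l^{-1}\sum_{\nu,h}a_{\nu h}^2 .$$

*The conditional density.* In band $l$, the *owner* of $x$ is the smallest marked cube containing $x$. Let $\theta_l(x,\cdot)$ be the owner's atom evaluated at $x$, or zero if $x$ has no owner. The prior $\Pi_n$ is the law of

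$$f(y|x)=\frac{\mathrm e^{\theta(x,y)}}{\int_{\mathbb Y}\mathrm e^{\theta(x,y')}\mathrm dy'},\qquad\theta=\sum_{l=l_0}^{l_1}\theta_l . \tag{5}$$

Several ingredients have precedents. The bands are a variant of the multiwavelet spaces of Alpert (1993). Priors acting on whole blocks of coefficients were used to remove logarithmic factors by Hoffmann et al. (2015) and Gao and Zhou (2016). Parameters that are inherited along a tree until they are redrawn occur in phylogenetics, for instance in Ansari and Didelot (2016).

### 2.3 Convergence rates

Let $\mathcal H(\alpha,\beta,L)$ be the class of conditional densities such that $x\mapsto\log f(y|x)$ is in $\mathcal C^\alpha(L)$ for every $y$, and $y\mapsto\log f(y|x)$ is in $\mathcal C^\beta(L)$ for every $x$. We assume that $Q$ is doubling: for some $\kappa>0$,

$$Q(D')\ge\kappa\,Q(D)\quad\text{whenever $D'$ is a child of a dyadic cube $D$}. \tag{6}$$

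Let $q_j$ be the smallest $Q$-mass of a cube of level $j$, and define

$$\epsilon_n=\min_{j\ge0}\Big\{2^{-j\alpha}+(nq_j)^{-\beta/(2\beta+p)}\Big\}. \tag{7}$$

**Theorem 2.2.** *Let $\Pi_n$ be the prior (5). For all $\alpha,\beta\in(0,r+1]$ and $L,\kappa>0$, there are $C$ and $n_0$ with the following property. For every $n\ge n_0$, every $Q$ satisfying (6) and every $f_0\in\mathcal H(\alpha,\beta,L)$,*

$$E_0\,\Pi_n\Big(\sup_{x\in\mathbb X}\|f(\cdot|x)-f_0(\cdot|x)\|_2>C\epsilon_n\,\Big|\,(Y,X)_{1:n}\Big)\le \mathrm e^{-(\log n)^2}.$$

*The same bound holds for $\|f-f_0\|_{1,\infty}$, and the posterior predictive density $f_n$ satisfies $E_0\|f_n-f_0\|_{1,\infty}\le C\epsilon_n$.*

No estimator does better, even if it knows $\alpha$, $\beta$ and $Q$.

**Proposition 2.1.** *There is $c>0$ such that, for all $n\ge2$ and all $Q$ satisfying (6),*

$$\inf_{\hat f}\ \sup_{f_0\in\mathcal H(\alpha,\beta,L)}E_0\|\hat f-f_0\|_{1,\infty}\ge c\,\epsilon_n .$$

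If $Q$ has a density bounded above and below, then (6) holds and $q_j\asymp2^{-jd}$, so that $\epsilon_n$ has the order (2). Vanishing densities are considered in Section 4.2.

## 3 Proofs

### 3.1 Proof of Theorem 2.1

Condition on the bins to which the $X_i$ belong. The responses in bin $j$ are then iid from $f_{0,j}$, and the posterior is a product over bins. By Chernoff's bound, all bins contain at least $m$ observations, except with probability $N\mathrm e^{-m/4}$. Fix a bin $j$ with $s\ge m$ observations. Let $\mathcal L(g)=\prod g(Y_i)/f_{0,j}(Y_i)$ be its likelihood ratio, and let $\tilde\Pi_B$ be $\tilde\Pi$ conditioned on $B_j(\tilde\epsilon_s)$.

Consider the event $\int\mathcal L\,\mathrm d\tilde\Pi_B\ge \mathrm e^{-2s\tilde\epsilon_s^2}$. In case (i) it fails with probability at most $1/(s\tilde\epsilon_s^2)$, by Lemma 8.1 of Ghosal et al. (2000). In case (ii) we use a negative moment, as in Shen and Wasserman (2001). By Jensen's inequality,

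$$E_0\Big[\Big(\int\mathcal L\,\mathrm d\tilde\Pi_B\Big)^{-t}\prod_i\mathbb 1_{\mathbb Y_n}(Y_i)\Big]\le \mathrm e^{ts\tilde\epsilon_s^2}.$$

So the probability that the event fails while all responses lie in $\mathbb Y_n$ is at most $\mathrm e^{-ts\tilde\epsilon_s^2}$.

On the event, the posterior denominator is at least $\mathrm e^{-3s\tilde\epsilon_s^2}$. By Fubini's theorem, the expected posterior mass of $\tilde{\mathcal F}_s^c$ on this event is at most $C\mathrm e^{-s\tilde\epsilon_s^2}$.

For the sieve we use the argument of Walker (2004). Suppose a ball $A=A_{si}$ meets $\{g:H(g,f_{0,j})>5\bar\epsilon_s\}$. Every mixture of members of $A$ lies in $A$, so its Hellinger affinity with $f_{0,j}$ is at most $1-9\bar\epsilon_s^2/2$. Conditioning successively on the observations gives

$$E_0\Big(\int_A\mathcal L\,\mathrm d\tilde\Pi\Big)^{1/2}\le\tilde\Pi(A)^{1/2}\mathrm e^{-9s\bar\epsilon_s^2/2}.$$

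Bound the posterior mass of each such ball by its square root. By (3), their total expected mass on the event is at most $\mathrm e^{(3/2+1-9/2)s\bar\epsilon_s^2}=\mathrm e^{-2s\bar\epsilon_s^2}$.

All these bounds, summed over the $N$ bins, tend to zero. The theorem follows from $\|g-f_{0,j}\|_1\le2H(g,f_{0,j})$ and $\bar\epsilon_s\le\bar\epsilon_m$. □

### 3.2 The likelihood of one band

The rest of this section proves Theorem 2.2. We first show that the bands interact weakly in the likelihood. We then derive two inequalities for each band on each cube, turn them into a bound that is uniform in $x$, and sum over bands. Throughout, $n$ is large, constants depend only on $d,p,r,\alpha,\beta,L,\kappa$, and the posterior is viewed as a distribution on marks and atoms.

For a function $w$ of $y$, put $\|w\|=\|w-\int w\|_2$. This seminorm equals the $L_2$ norm on $W_l$ for $l>l_0$. For a function of $(x,y)$, put $\|w\|_D=\sup_{x\in D}\|w(x,\cdot)\|$. An atom on $D$ satisfies $\|a\|_D\le\sqrt J\,|a|$.

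Let $\theta_0=\log f_0$, let $\theta_{0l}(x,\cdot)$ be the projection of $\theta_0(x,\cdot)$ on $W_l$, and let $\rho_l=\|\theta_{0l}\|_\infty$. The projections on the spaces $U_l$ are uniformly bounded in the supremum norm. Taylor's theorem therefore gives

$$\rho_{l_0}\le L,\quad\rho_{l_0+1}\le C2^{-l_0(\beta\wedge1)},\quad\rho_l\le C2^{-l\beta}\ \ (l\ge l_0+2),\quad\Big\|\theta_0-\sum_l\theta_{0l}\Big\|_\infty\le C2^{-l_1\beta}. \tag{8}$$

In particular $\max_l\rho_l/\tau_l\to0$. By construction, $\|\theta_{l_0}\|_\infty\le B_n$ and $\|\theta_l\|_\infty\le C\tau$ for $l>l_0$.

Fix a band $l$, and write $K=K_l$ and $k=k_l$. Until Section 3.5, marks and owners refer to this band. Set

$$u=\theta_l-\theta_{0l},\qquad v=\theta-\theta_0-u,\qquad b_0=\sqrt\tau\,\|v\|_{\mathbb X}.$$

Then $v(x,\cdot)\perp W_l$, and neither $v$ nor $b_0$ depends on the marks or atoms of band $l$. For $D\in\mathcal D$, let $M(D)$ be the number of marked cubes contained in $D$, counting $D$ itself if it is marked. Let

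$$R(D)=\sum_{X_i\in D}\|u(X_i,\cdot)\|^2 .$$

With $\Psi_x(w)=\log\int f_0(y|x)\mathrm e^{w(x,y)}\mathrm dy$, the log-likelihood of the observations in $D$ is, up to a term that does not involve band $l$,

$$\ell_D=\sum_{X_i\in D}\big\{u(X_i,Y_i)-\Psi_{X_i}(u+v)+\Psi_{X_i}(v)\big\}.$$

Finally, for a sufficiently large constant $C_1$, put $\Lambda=C_1$ if $l>l_0$ and $\Lambda=C_1(\log\log n)^4$ if $l=l_0$.

**Proposition 3.1.** *There is an event $\Omega_n$ with $P_0(\Omega_n^c)\le \mathrm e^{-c(\log n)^3}$ on which*

$$\tfrac12nQ(D)\le n_D\le2nQ(D)\quad\text{for all }D\in\mathcal D\text{ with }nQ(D)\ge(\log n)^3, \tag{9}$$

*and, for all bands, all $D\in\mathcal D$ and all values of the marks and atoms,*

$$-75k(M+1)-\Lambda(R+n_Db_0^2)\ \le\ \ell_D\ \le\ 75k(M+1)-2R/\Lambda+\Lambda n_Db_0^2, \tag{10}$$

*where $M=M(D)$ and $R=R(D)$.*

*Proof.* Since $\log|\mathcal D|\le C(\log n)^2$, Chernoff's bound gives (9) with the required probability. Write $\ell_D=Z-\sum G_i-\sum I_i$, with sums over $X_i\in D$, where

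$$Z=\sum\{u(X_i,Y_i)-\bar u_i\},\qquad G_i=\Psi_{X_i}(u)-\bar u_i,\qquad I_i=\Psi_{X_i}(u+v)-\Psi_{X_i}(u)-\Psi_{X_i}(v),$$

and $\bar u_i=\int u(X_i,y)f_0(y|X_i)\,\mathrm dy$.

*The interaction terms.* Fix $x=X_i$. Then $I_i$ is the average over $(s,t)\in[0,1]^2$ of $\mathrm{Cov}_g(u,v)$, where $g\propto\exp(\theta_0+su+tv)$. In each band $l'$, the component of this exponent is a convex combination of $\theta_{0l'}$ and $\theta_{l'}$. By (8), the exponent thus equals $w+w'$ with $w\in U_{l_0}$, $\|w\|_\infty\le B_n$ and $\|w'\|_\infty\le C\tau\log n$. The step density $\bar g\propto \mathrm e^w$ satisfies

$$\bar g\le \mathrm e^{2B_n},\qquad\|g-\bar g\|_\infty\le C\mathrm e^{2B_n}\tau\log n .$$

Subtract from $u$ and $v$ their integrals over $y$. This preserves the covariance and the relations $u\in W_l$, $v\perp W_l$. Multiplication by $\bar g$ maps $W_l$ into itself, so $\int\bar guv=0$. Moreover $\int\bar gu=0$ if $l>l_0$, and $\int\bar gv=0$ if $l=l_0$. It follows that

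$$|I_i|\le C\mathrm e^{4B_n}\tau(\log n)\,\|u(X_i,\cdot)\|\,\|v(X_i,\cdot)\|\le b_0\|u(X_i,\cdot)\|. \tag{11}$$

*The terms $G_i$.* Let $B=\|u\|_\infty$ and $V=\sum\mathrm{Var}_{f_0(\cdot|X_i)}u(X_i,\cdot)$. By Taylor's formula, $G_i=\int_0^1(1-s)\mathrm{Var}_{g_s}(u)\,\mathrm ds$ with $g_s\propto f_0\mathrm e^{su}$. A variance is a minimum of second moments about constants, so bounds on density ratios pass to variances. Hence

$$\tfrac12\mathrm e^{-2B}V\le\sum G_i\le\tfrac12\mathrm e^{2B}V,\qquad \mathrm e^{-L}R\le V\le \mathrm e^LR. \tag{12}$$

Here $B=o(1)$ if $l>l_0$, and $\mathrm e^{2B}\le(\log\log n)^4$ if $l=l_0$.

*The term $Z$.* Fix $D$ and the $M$ marked cubes it contains. They split $D$ into at most $M+1$ regions, on each of which $\theta_l$ is a $W_l$-valued polynomial in $x$ of degree at most $r$. So the restriction of $u$ to $D\times\mathbb Y$ lies in a fixed linear space of dimension at most $z+1$, where $z=(M+1)JK$. By Lemma A.1, except with probability $10\mathrm e^{-z}$, all such $u$ satisfy

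$$|Z|\le12zB+6\sqrt{2zV}\le(12B+72\mathrm e^{2B})z+\tfrac14\mathrm e^{-2B}V\le75k(M+1)+\tfrac14\mathrm e^{-2B}V. \tag{13}$$

There are at most $|\mathcal D|^{M+1}$ choices of $D$ and the marked cubes, and $K\ge2^{\sqrt{\log n}}$. A union bound over these choices, $M$ and $l$ leaves an exceptional probability smaller than $\mathrm e^{-(\log n)^3}$.

Now (10) follows from (11)–(13) and the inequality $b_0\|u\|\le\|u\|^2/\Lambda+\Lambda b_0^2$. □

### 3.3 Two local inequalities

Put $\varphi(z)=\frac K2\log(1+z/K)$ if $l>l_0$, and $\varphi\equiv0$ if $l=l_0$. This function is nondecreasing, concave and subadditive, and $\varphi(z)\le z$. For a marked cube $F$, let $a_F$ be its atom and $s_F$ the number of $X_i$ that it owns. Define

$$\Phi(D)=\sum_{F\subseteq D\text{ marked}}\varphi(s_F|a_F|^2),\qquad\mathcal E(D)=kM(D)+R(D)+\Phi(D).$$

The three terms of $\mathcal E$ measure the cost of the marks, the error of the fit, and the cost of specifying the atoms to the precision that the data require. Let $a^D$ be the polynomial that $D$ inherits: the atom of the smallest marked cube strictly containing $D$, or zero if there is none.

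For $D$ of level $j$, let $P_D$ be the projection of $\theta_{0l}$, in $L_2(D,\mathrm dx)$ for each $y$, on polynomials of degree at most $r$. This projection is bounded in the supremum norm and commutes with the projection on $W_l$. Therefore

$$\|\theta_{0l}-P_D\|_D\le\delta_j:=C\min(2^{-j\alpha},\rho_l).$$

Written as an atom on $D$, the polynomial $P_D$ has coefficients bounded by $C\rho_l\le\tau_l/2$. If $l>l_0$, Bessel's inequality also gives $|P_D|\le C\|\theta_{0l}\|_D$.

**Proposition 3.2.** *On $\Omega_n$, with posterior probability at least $1-\mathrm e^{-(\log n)^3}$, the following hold for every band and every $D\in\mathcal D$, where $j$ is the level of $D$:*

$$\mathcal E(D)\le C\Lambda^2\,n_D\big(\|a^D-\theta_{0l}\|_D^2+b_0^2\big), \tag{14}$$

$$\mathcal E(D)\le C\Lambda^2\big\{k+\varphi(n_D\|\theta_{0l}\|_D^2)+n_D(\delta_j^2+b_0^2)\big\}. \tag{15}$$

*Proof.* Condition on all marks and atoms except those of band $l$ in cubes contained in $D$. This fixes $a^D$ and $b_0$. Let $\Pi_D$ be the prior of the remaining variables. Their conditional posterior is $\mathrm e^{\ell_D}\mathrm d\Pi_D/\mathcal Z$, where $\mathcal Z=\int \mathrm e^{\ell_D}\mathrm d\Pi_D$.

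Given the marks, the atoms are independent and own disjoint sets of observations. By Lemma A.2, there is a constant $\eta>0$ for which the prior mean of $\exp(\eta\Phi-R/\Lambda)$, given the marks, is at most $\mathrm e^{kM}$. The upper bound in (10) then gives

$$\int \mathrm e^{\ell_D+160kM+R/\Lambda+\eta\Phi}\,\mathrm d\Pi_D\le \mathrm e^{75k+\Lambda n_Db_0^2}\big(1+\mathrm e^{(236-250)k}\big)^{|\mathcal D|}\le \mathrm e^{76k+\Lambda n_Db_0^2}.$$

By Markov's inequality, with conditional posterior probability at least $1-\mathrm e^{-k}$,

$$160kM+R/\Lambda+\eta\Phi\le77k+\Lambda n_Db_0^2-\log\mathcal Z. \tag{16}$$

We bound $\mathcal Z$ from below in two ways.

First restrict to configurations with no mark in $D$. These have prior probability at least $1/2$, so (10) gives

$$-\log\mathcal Z\le76k+\Lambda n_D\big(\|a^D-\theta_{0l}\|_D^2+b_0^2\big).$$

If $M\ge1$, the resulting term $153k$ in (16) is absorbed by $160kM$, and (14) follows. If $M=0$, then $\mathcal E(D)=R(D)\le n_D\|a^D-\theta_{0l}\|_D^2$, and (14) holds again.

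Next restrict to configurations in which $D$ is marked and none of its proper subcubes is. These have probability at least $\frac12\mathrm e^{-250k}$. Require also that each coefficient of the atom be within $\sigma=\min\{\tau_l/2,(K/n_D)^{1/2}\}$ of the corresponding coefficient of $P_D$. Then $R\le2n_D\delta_j^2+CK$. Since $\sigma\ge1/n$, Lemma A.2 shows that the negative logarithm of the $\pi_l$-mass of this box is at most

$$CK+JK\log(1+|P_D|/\sigma).$$

For $l>l_0$ this is at most $Ck+C\varphi(n_D\|\theta_{0l}\|_D^2)$. For $l=l_0$ it is at most $CK\log n\le Ck$. The lower bound in (10), together with (16), now gives (15).

It remains to integrate out the conditioning and to sum the exceptional probabilities $\mathrm e^{-k_l}$ over $l$ and $D$. □

### 3.4 A uniform bound for one band

Inequalities (14) and (15) control sums over cubes, so they seem to allow a large error on a very small subcube. We exclude this by showing that $\mathcal E$ decreases geometrically along every branch of the tree. The iteration is a discrete form of the hole-filling technique of Widman (1971).

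**Proposition 3.3.** *Assume (9), and (14)–(15) for all $D\in\mathcal D$. Suppose that, for some $j\ge0$,*

$$b_0+\delta_j+\sqrt{k/(nq_j)}\le b\le1,$$

*and put $A=2+\log(1+\rho_l/b)$. Then $\|\theta_l-\theta_{0l}\|_{\mathbb X}\le(\Lambda A)^{C\Lambda^2}\,b$.*

*Proof.* By (6), a child has between $\kappa$ and $1-\kappa$ times the mass of its parent. In particular, every dyadic cube with $nQ(D)\ge1$ has level $O(\log n)$ and belongs to $\mathcal D$.

Fix $x$. Let $D_0$ be the smallest dyadic cube containing $x$ with $nQ(D_0)b^2\ge k$. Its level is at least $j$, so $P=P_{D_0}$ satisfies $\|\theta_{0l}-P\|_{D_0}\le b$. Let $D_0\supset D_1\supset\cdots$ be the successive cubes containing $x$, and write $n_t=n_{D_t}$ and $\mathcal E_t=\mathcal E(D_t)$.

We only use cubes at most $(\log n)^{1/3}+C$ generations below $D_0$. Since $k\ge2^{\sqrt{\log n}}$, (9) applies to all of them. Thus

$$c\,\kappa^tk\le n_tb^2\le C(1-\kappa)^tk. \tag{17}$$

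Let $D'$ be a child of $D_t$ other than $D_{t+1}$. We claim that

$$\mathcal E_{t+1}\le C\Lambda^2\{\mathcal E(D')+n_tb^2\}. \tag{18}$$

The cubes $D'$ and $D_{t+1}$ inherit the same polynomial $a$. By Lemma A.3, (6) and (9), there is a cube $G\subseteq D'$ with $n_G\ge cn_t$ such that, for all $x'\in G$,

$$\|(a-P)(x',\cdot)\|\ge c_2\|a-P\|_{D_t},\qquad\|P(x',\cdot)\|\ge c_2\|P\|_{D_t}.$$

*Case 1: at least half of the $X_i\in G$ have no owner contained in $D'$.* At these points $\theta_l=a$, so $c_2\|a-P\|_{D_t}\le\|u(X_i,\cdot)\|+b$. Hence

$$n_t\|a-\theta_{0l}\|_{D_t}^2\le C\{R(D')+n_tb^2\},$$

and (14) applied to $D_{t+1}$ gives (18).

*Case 2: more than half of the $X_i\in G$ have an owner contained in $D'$.* Then $D'$ contains a mark, so $k\le\mathcal E(D')$. Write $\varrho=\|P\|_{D_t}$. For a marked $F\subseteq D'$, let $s_F'\le s_F$ be the number of $X_i\in G$ that $F$ owns.

If $\sqrt J|a_F|\ge c_2\varrho/2$, then $\varphi(s_F'\varrho^2)\le C\varphi(s_F|a_F|^2)$. Otherwise each of these $s_F'$ points satisfies $\|u(X_i,\cdot)\|+b\ge c_2\varrho/2$, and summing over them gives

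$$\varphi(s_F'\varrho^2)\le s_F'\varrho^2\le C\sum\big(\|u(X_i,\cdot)\|^2+b^2\big).$$

Add these bounds over $F$. By subadditivity,

$$\varphi(n_G\varrho^2/2)\le C\{\mathcal E(D')+n_tb^2\}.$$

Since $\|\theta_{0l}\|_{D_{t+1}}\le\varrho+b$ and $n_{t+1}\le Cn_G$, the same bound holds for $\varphi(n_{t+1}\|\theta_{0l}\|_{D_{t+1}}^2)$. Now (15) applied to $D_{t+1}$ gives (18). This proves the claim.

By the definition of $\mathcal E$, we have $\mathcal E(D')\le\mathcal E_t-\mathcal E_{t+1}$. Let $\Gamma=C\Lambda^2$ be the factor in (18), enlarged so that $\vartheta=\Gamma/(1+\Gamma)\ge1-\kappa/2$. Then

$$\mathcal E_{t+1}\le\vartheta(\mathcal E_t+n_tb^2).$$

Iterating, and using (17) and (15) at $D_0$, we get

$$\mathcal E_t\le\vartheta^t(\mathcal E_0+Ck)\le C\vartheta^t\Lambda^2Ak .$$

So $\mathcal E_T<k$ for $T=\lceil C\Lambda^2\log(\Lambda A)\rceil$. Because $b\ge n^{-1/2}$, we have $A\le C\log n$ and $T\le C(\log\log n)^9$. Thus $T$ is within the permitted range.

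The inequality $\mathcal E_T<k$ means that $D_T$ contains no mark and that $R(D_T)<k$. In particular $\theta_l-P$ is a single polynomial on $D_T$. By Lemma A.3, (6) and (9),

$$n_T\|\theta_l-P\|_{D_T}^2\le C\{R(D_T)+n_Tb^2\}\le C(k+n_Tb^2).$$

With (17), this gives $\|u(x,\cdot)\|\le C\kappa^{-T/2}b$, which is the assertion. □

### 3.5 Proof of Theorem 2.2

Work on $\Omega_n$, and take any configuration satisfying (14) and (15) for all bands and cubes. Let $S=\|\theta-\theta_0\|_{\mathbb X}$. Then $S\le3B_n$, so $\sqrt\tau S\to0$. By orthogonality, $b_0\le\sqrt\tau S$ in every band. The factor $(\Lambda A)^{C\Lambda^2}$ in Proposition 3.3 never exceeds $\Xi_n=\exp\{C(\log\log n)^9\}$.

Let $j_*$ attain the minimum in (7), and let $l_*$ be the largest integer with $2^{-l_*\beta}\ge\epsilon_n$. Since $\kappa^j\le q_j\le1$, we have $n^{-\beta/(2\beta+p)}\le\epsilon_n\le n^{-c}$. Hence $c\log n\le l_*\le l_1$. Also, by (7),

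$$2^{-j_*\alpha}\le\epsilon_n,\qquad2^{l_*p}/(nq_{j_*})\le\epsilon_n^2 .$$

*Bands $l\le l_*$.* Put $i=l_*-l$ and $j=j_*+\lfloor\gamma_0i\rfloor$, where $\kappa^{-\gamma_0}=2^{p/2}$. From $q_{j+1}\ge\kappa q_j$ we get

$$\delta_j\le C2^{-\alpha\gamma_0i}\epsilon_n,\qquad K_l/(nq_j)\le C2^{-ip/2}\epsilon_n^2 .$$

Thus Proposition 3.3 applies with $b=\sqrt\tau S+C2^{-ci}\epsilon_n$. For $l=l_0$, the extra factor $\log n$ in $k_{l_0}$ is absorbed by decreasing $c$, because then $i\ge c\log n$.

If $l\ge l_0+2$, then $\rho_l\le C2^{i\beta}\epsilon_n$ by (8), so $A\le C(1+i)$, and $\Lambda$ is constant. If $l\le l_0+1$, then $2^{-ci}$ is at most a negative power of $n$, which outweighs $\Xi_n$. In both cases, after decreasing $c$ again,

$$\|\theta_l-\theta_{0l}\|_{\mathbb X}\le C2^{-c(l_*-l)}\epsilon_n+\Xi_n\sqrt\tau S. \tag{19}$$

*Bands $l>l_*$.* If the band has no mark, then $\|\theta_l-\theta_{0l}\|_{\mathbb X}\le\rho_l$. If it has one, (14) with $D=\mathbb X$ and $a^D=0$ gives $k_l/n\le C(\rho_l^2+b_0^2)$. Proposition 3.3 then applies with $j=0$, $b=C(2^{-l\beta}+\sqrt\tau S)$ and $A\le C$. In either case,

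$$\|\theta_l-\theta_{0l}\|_{\mathbb X}\le C(2^{-l\beta}+\sqrt\tau S). \tag{20}$$

Summing (19) and (20), and adding the remainder in (8), we obtain

$$S\le C\epsilon_n+Cl_1\Xi_n\sqrt\tau\,S .$$

Since $l_1\Xi_n\sqrt\tau\to0$, it follows that $S\le C\epsilon_n$.

To pass to densities, fix $x$ and let $\Delta$ be $(\theta-\theta_0)(x,\cdot)$ minus its integral. The projection of $\Delta$ on $W_{l_0}$ is a step function with $L_2$ norm at most $C\epsilon_n$, so it is bounded by $C2^{l_0p/2}\epsilon_n=o(1)$. The rest of $\Delta$ is bounded by $C\tau\log n=o(1)$. Therefore $\|\Delta\|_\infty\le1$. From $f=f_0\mathrm e^\Delta/\int f_0\mathrm e^\Delta$ and $f_0\le \mathrm e^L$ we conclude that

$$\|f(\cdot|x)-f_0(\cdot|x)\|_2\le C\|\Delta\|_2\le C\epsilon_n .$$

The probability bound follows from Propositions 3.1 and 3.2. On $\mathbb Y$ the $L_1$ norm is at most the $L_2$ norm. Finally, the loss $\|\cdot\|_{1,\infty}$ is convex and is at most 2 between conditional densities, which gives the bound for $f_n$. □

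## 4 Discussion

### 4.1 Dependence between conditional densities

In model (1), two conditional densities are either equal or independent. Corollary 2.1 shows that this dependence is not what limits the rate to $n^{-1/6}$. The gain comes from bounding the posterior denominator bin by bin, with error probabilities small enough to be summed.

The prior (5) keeps a dependence of the same zero-one kind within each band. Given the marks, two predictor values use either the same atom or independent ones. A small cube can therefore redraw one band without the surrounding cubes, or the other bands, being fitted again. This is why (15) involves the cost of a single atom, whatever the depth of the cube.

### 4.2 Covariate distribution

Suppose that $Q$ has density $q(x)\asymp|x-x_0|^\lambda$ for some $x_0\in\mathbb X$ and $\lambda>0$. This includes the case raised in Section 4.2 of De Blasi and Walker (2016). A cube $D$ of level $j$ has mass of order $2^{-jd}(2^{-j}+\mathrm{dist}(x_0,D))^\lambda$. Hence (6) holds, $q_j\asymp2^{-j(d+\lambda)}$, and the minimax rate is

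$$n^{-1/(2+(d+\lambda)/\alpha+p/\beta)}.$$

The prior (5) attains it over the whole of $\mathbb X$, without knowledge of $x_0$ or $\lambda$ and without a data-driven partition. Condition (6) also admits singular distributions.

### 4.3 Scope of the results

Theorem 2.1 allows unbounded responses and densities that approach zero, but its partition must be tuned to the smoothness. Theorem 2.2 is adaptive and exact, but it assumes a compact response space, a bounded log-density and smoothness at most $r+1$. We have not proved exact adaptation without these restrictions. Both priors depend on $n$, and the tuning constants in (5) were chosen to simplify the proof, not for use at moderate sample sizes.

## Appendix

**Lemma A.1.** *Let $\mathcal U$ be a linear space of bounded functions on $D\times\mathbb Y$, of dimension at most $z+1$, where $z\ge1$. For $w\in\mathcal U$, let $Z(w)$ be $\sum_{X_i\in D}w(X_i,Y_i)$ minus its mean given $X_{1:n}$, and let $V(w)$ be its variance given $X_{1:n}$. With probability at least $1-10\mathrm e^{-z}$,*

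$$|Z(w)|\le12z\|w\|_\infty+6\sqrt{2zV(w)}\quad\text{for all }w\in\mathcal U .$$

*Proof.* Condition on $X_{1:n}$, and equip $\mathcal U$ with the norm $\max\{\|w\|_\infty,\sqrt{V(w)/(2z)}\}$. Its unit ball has a $1/2$-net of at most $5^{z+1}$ points. At each of them, Bernstein's inequality gives $P_0(|Z|>6z\,|\,X_{1:n})\le2\mathrm e^{-3z}$. By linearity, the supremum of $|Z|$ over the ball is at most twice its maximum over the net. The result follows by homogeneity. □

**Lemma A.2.** *In every band, $\pi_l(a)(n^{-1}+|a|)^{JK}$ lies between $\mathrm e^{-CK}$ and $\mathrm e^{CK}$ on the support of $\pi_l$. Moreover, there is a constant $\eta\in(0,1]$ such that, for any $s\ge0$ points $x_i$ in the cube carrying the atom and any $w_i\in W_l$,*

$$\int\exp\Big\{\eta\varphi(s|a|^2)-\Lambda^{-1}\sum_{i\le s}\|a(x_i,\cdot)-w_i\|^2\Big\}\pi_l(a)\,\mathrm da\le \mathrm e^k .$$

*Proof.* For $J'\in\{J-1,J\}$, let $\mathcal I_{J'}$ be the integral of $(n^{-1}+|a|)^{-J'K}$ over $[-\tau_l,\tau_l]^{J'K}$, where $|a|^2$ still denotes the sum of squares divided by $K$. The set $\{|a|\le1\}$ has volume at most $\mathrm e^{CK}$. Polar coordinates give

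$$\mathcal I_{J'}\le \mathrm e^{CK}J'K\log(1+n\sqrt J\tau_l)\le \mathrm e^{CK}.$$

Integration over $[-1/n,1/n]^{JK}$ gives $\mathcal I_J\ge \mathrm e^{-CK}$. This proves the first assertion.

The second is trivial if $l=l_0$ or $s=0$. Otherwise $\Lambda=C_1$, and we first bound the integral for $\eta=1$. The region $s|a|^2\le K$ contributes at most $2^{K/2}$. Write $a=(a_0,a')$, where $a_0\in\mathbb R^K$ collects the coefficients with $\nu=0$. On the remaining region,

$$\mathrm e^{\varphi(s|a|^2)}\pi_l(a)\le \mathrm e^{CK}(s/K)^{K/2}(n^{-1}+|a'|)^{-(J-1)K}.$$

For fixed $a'$, the sum of squares in the exponent is at least $s/K$ times the squared Euclidean distance from $a_0$ to some point of $\mathbb R^K$. Integration over $a_0$ thus gives a factor at most $(\pi\Lambda K/s)^{K/2}$. Integration over $a'$ gives $\mathcal I_{J-1}$. So the integral with $\eta=1$ is at most $\mathrm e^{CK}$.

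For $\eta\le1$, the integrand against $\pi_l$ is at most the $\eta$-th power of the one just considered. By Jensen's inequality the integral is at most $\mathrm e^{\eta CK}$, and it suffices to take $\eta$ small. □

**Lemma A.3.** *There are $c_2>0$ and an integer $C_2$, depending only on $r$ and $d$, with the following property. Let $P_1,P_2$ be $W_l$-valued polynomials in $x$ of degree at most $r$, and let $D'$ be a child of $D$. Then there is a dyadic cube $G\subseteq D'$, at most $C_2$ generations below $D$, on which $\|P_i(x,\cdot)\|\ge c_2\|P_i\|_D$ for $i=1,2$.*

*Proof.* Rescale $D$ to the unit cube. Put $w_i(x)=\|P_i(x,\cdot)\|^2/\|P_i\|_D^2$, or $w_i\equiv1$ if the denominator vanishes. These are real polynomials of degree at most $2r$, nonnegative on the cube and with supremum 1. Such polynomials form a compact set, and a product of two of them cannot vanish identically on $D'$. Hence $\sup_{D'}w_1w_2\ge c$. The gradient of $w_1w_2$ is uniformly bounded, so $w_1w_2\ge c/2$ on a dyadic subcube of $D'$ of bounded level. Each factor is at most 1, so each is at least $c/2$ there. □

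**Proof of Corollary 2.1.** Here $h_n\le CN^{-\alpha}$, and we may take $m\asymp n/N$. For $m\le s\le n$ we then have $\log s\asymp\log n$. We verify (3) and (ii) with $\tilde\epsilon_s=\zeta_s(\log s)^{t_1}$ and $\bar\epsilon_s=\tilde\epsilon_s\log s$, for a large constant $t_1$.

*The sieve.* Let $I$ be an integer with $(\log s)^2\le I\le s$. Proposition 2 of Shen et al. (2013) provides a set of prior mass at least $1-\mathrm e^{-cI}$ that is covered by $\mathrm e^{CI\log s}$ $L_1$-balls of radius $1/s$. In their notation, take $\epsilon=1/s$, $H=I$, $M=Is^2$ and $a^{a_1}=\sigma_0^{-2a_2}=s$. The choice $I=\lceil4s\tilde\epsilon_s^2/c\rceil$ gives the first two conditions in (3).

*The prior mass.* Take $\mathbb Y_n=[-(\log n)^C,(\log n)^C]$, with $C$ so large that $nP_0(Y\notin\mathbb Y_n)\to0$. Let $\sigma_s=c/(s\zeta_s^2)$, with $c$ so small that $\sigma<\sigma_s$ has prior probability at most $\frac12\mathrm e^{-s\zeta_s^2}$. A mixture $g'$ with $H(g',f_{0,j})\le1$ has $\sigma\le C$, because $\frac12\le\int\sqrt{g'f_{0,j}}\le C\sigma^{-1/2}$. By (4), the event

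$$H(g',f_{0,j})\le\zeta_s,\qquad\sigma_s\le\sigma\le C \tag{21}$$

has prior probability at least $\frac12\mathrm e^{-s\zeta_s^2}$.

Divide $\mathbb Y_n$ into $I'$ equal intervals of length between $\sigma_s/2$ and $\sigma_s$. Then $I'\le s\zeta_s^2(\log n)^C\le n$. By the representation of Sethuraman (1994),

$$F=\sum_{h\le I'}w_h\delta_{\mu_h}+\Big(1-\sum_{h\le I'}w_h\Big)F',$$

where $F'$ is a copy of $F$ independent of the first $I'$ locations and stick-breaking fractions. Require that $g'=\phi_\sigma*F'$ satisfy (21), that $\mu_h$ lie in the $h$-th interval, and that each of the $I'$ fractions lie in $[n^{-3},2n^{-3}]$. This has probability at least $\exp\{-s\zeta_s^2(\log n)^C\}\ge \mathrm e^{-s\tilde\epsilon_s^2}$.

On this event $g=\phi_\sigma*F$ satisfies $H(g,f_{0,j})\le\zeta_s+2/n\le2\zeta_s$. It also satisfies $g\ge cn^{-3}\ge n^{-4}f_{0,j}$ on $\mathbb Y_n$. Let $t=1/(4\log n)$. For $w\ge n^{-2}$,

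$$w^{-2t}\le1+2t(1-w)+8(1-w)^2 .$$

For $w\ge1/2$ this is Taylor's formula, and for $w<1/2$ the left side is at most $\mathrm e<3$. The right side is positive for all $w$. Taking $w=(g/f_{0,j})^{1/2}$ and integrating gives

$$\int_{\mathbb Y_n}f_{0,j}(f_{0,j}/g)^t\le1+9H^2(g,f_{0,j})\le \mathrm e^{36\zeta_s^2}\le \mathrm e^{t\tilde\epsilon_s^2}.$$

This is the third condition in (3). For large $t_1$ we also have $\log(2N)=o(tm\tilde\epsilon_m^2)$. Theorem 2.1 gives the rate $N^{-\alpha}+(N/n)^\gamma(\log n)^C$. □

**Proof of Proposition 2.1.** We perturb the density near a single predictor value, as in lower bounds for the pointwise loss such as that of Bertin et al. (2016).

Let $j$ be the first level with $2^{-j\alpha}\le(nq_j)^{-\beta/(2\beta+p)}$, and put $\delta=2^{-j\alpha}$. Then $j\ge1$, $\epsilon_n\le2^{1+\alpha}\delta$ and $nq_j\delta^{2+p/\beta}\le1$. Choose a cube $D$ of level $j$ with $Q(D)=q_j$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $[0,1]^d$ and equal to 1 at its center.

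Divide $\mathbb Y$ into $I^p$ equal cubes, where $I=\lfloor\delta^{-1/\beta}\rfloor$. Fix a smooth nonzero function with integral zero and support in the interior of $\mathbb Y$. Let $\xi_h$ be its copy on the $h$-th cube, obtained by translating and dilating the argument. For $\omega\in\{-1,1\}^{I^p}$, define

$$f_\omega(y|x)=1+c_0\,\delta\,\chi(x_D)\sum_h\omega_h\xi_h(y).$$

Since $\delta2^{j\alpha}=1$ and $\delta I^\beta\le1$, the sections of $f_\omega-1$ lie in $\mathcal C^\alpha(Cc_0)$ and $\mathcal C^\beta(Cc_0)$. For small $c_0$ the same holds for $\log f_\omega$, so $f_\omega\in\mathcal H(\alpha,\beta,L)$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the sample is at most $Cc_0^2nq_j\delta^2I^{-p}\le Cc_0^2$. At the center of $D$, the $L_1$ distance between $f_\omega$ and $f_{\omega'}$ is a constant multiple of $\delta I^{-p}$ times the Hamming distance between $\omega$ and $\omega'$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk at this predictor value from below by $c\delta$, and $\delta\ge2^{-1-\alpha}\epsilon_n$. □

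## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24:246–262.

Ansari, M. A. and Didelot, X. (2016). Bayesian inference of the evolution of a phenotype distribution on a phylogenetic tree. *Genetics*, 204:89–98.

Bertin, K., Lacour, C., and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.*, 52:939–980.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.*, 49:3482–3509.

De Blasi, P. and Walker, S. G. (2016). Posterior asymptotics in the supremum $L_1$ norm for conditional density estimation. *Electron. J. Statist.*, 10:3219–3246.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, 44:318–345.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

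Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*, 43:2259–2295.

Li, M., Neykov, M., and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Statist.*, 16:3937–3972.

Li, Y., Linero, A. R., and Murray, J. (2023). Adaptive conditional distribution estimation with Bayesian decision tree ensembles. *J. Amer. Statist. Assoc.*, 118:2129–2142.

Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli*, 28:1284–1308.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33:980–1012.

Norets, A. and Petterson, M. S. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, 4:639–650.

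Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli*, 22:396–420.

Shen, W., Tokdar, S. T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.*, 29:687–714.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, 32:2028–2043.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308.
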